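# A sharp cooperative excitation condition for mean-square tracking with small per-iteration privacy budgets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Local differential privacy; Cooperative excitation; Time-varying parameter

**Abstract.** We determine how much per-iteration privacy a network can afford while tracking a regression parameter $\xi_k=a\xi_{k-1}+\gamma\omega_k$, where $a$ is a known scalar with $|a|\ge1$. The disturbances are bounded, and each agent persistently excites a known subspace. The subspaces may overlap in any way, and the data may be non-stationary and generated by feedback. Each message of agent $i$ must be $\varepsilon_i$-differentially private under arbitrary changes of its outputs and regressors. For $1\le p\le2$ and $\varepsilon_i\le\ln3$, we find an explicit number $\mathcal E$, a minimum over subspaces, with the following property. A published estimate can have bounded $L_p$ error if $p\ln|a|<\mathcal E$, and cannot if $p\ln|a|>\mathcal E$. In the first case, the infimum of the attainable geometric rates for forgetting the initial error is $|a|e^{-\mathcal E/p}$ on every connected graph. The lower bound covers all interactive protocols.

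## 1. Introduction

### 1.1. Background

Consider $n$ agents that observe

$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_k=a\xi_{k-1}+\gamma\omega_k\in\mathbb R^m,\qquad |a|\ge1. \tag{1}$$

For $a=1$, cooperative excitation lets the network track $\xi_k$ even when no single agent can [2]. Chen, Gan, Xie and Lü [1] added Laplace noise to the exchanged estimates. They proved differential privacy of each iteration and $L_p$-stability of the error, without stationarity or independence.

Their work raises two questions. Its privacy guarantee covers bounded changes of an output with the regressors held fixed, whereas in a feedback system an output also enters later regressors. What is possible when the agent's whole record is protected? Also, cooperative excitation requires every direction to be observed, but does not say how much privacy its observers must give up. What is the exact quantitative condition?

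### 1.2. Related works

Private filtering and distributed estimation are studied in [3–5], and locally private monitoring of changing data in [6]. Tracking with compressed messages under cooperative excitation is analyzed in [7]. These works give guarantees for particular algorithms. The extremal locally private channels are described in [8], and random subset channels are used in [9].

Sharp stability thresholds are known for noiseless digital links, with one sensor [10] or several [11]. For one sensor and a noisy link, Sahai and Mitter [12] reduced moment stability to anytime capacity. Sahai [13] bounded that capacity using Gallager's function [14]. He attained the bound for erasure channels and for symmetric channels of positive zero-error capacity, but private channels belong to neither class. For binary randomized response, which is the binary symmetric channel, a sufficient condition is given in [15]. We know of no earlier matching moment conditions for private sensors with overlapping partial observations.

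### 1.3. Challenges and contributions

Suppose agent $i$ excites a subspace $V_i$, with orthogonal projection $P_i$. Put $\varphi(x)=\ln\frac{\sinh(x/2)}{x/2}$ and

$$E(\varepsilon,\rho)=(1+\rho)\varphi(\varepsilon)-\varphi\Big(\frac{\varepsilon}{1+\rho}\Big)-\rho\,\varphi\Big(\frac{\varepsilon\rho}{1+\rho}\Big),\tag{2}$$

$$\mathcal E=\min_{W\ne\{0\}}\ \sum_{i:\,P_iW\neq\{0\}}E\Big(\varepsilon_i,\frac p{\dim W}\Big),\qquad \alpha_*=|a|e^{-\mathcal E/p},\tag{3}$$

where $W$ ranges over the subspaces of $\mathbb R^m$.

Theorem 2 shows that no protocol has a rate below $\alpha_*$. Theorem 3 attains every rate in $(\alpha_*,1)$ when $1\le p\le2$, $\varepsilon_i\le\ln3$, the disturbances are bounded and the excitation holds pathwise. This range contains the typical budgets $0.1$, $\ln2$ and $\ln3$ named in [1]. To leading order in the budgets, the stability condition reads

$$\sum_{i:\,P_iW\ne\{0\}}\varepsilon_i^2>8\,(p+\dim W)\ln|a|\qquad\text{for every }W\neq\{0\}.$$

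Achievability faces three difficulties. The agents have no common message to encode. They must refine the current estimate while jointly refuting distant alternatives. Finally, the best private channel depends on $\dim W$, and one agent serves several subspaces at once.

Our potential function uses conditional Rényi sums, as in multiple-access coding [16], and tilted likelihoods, as in Zigangirov's feedback codes [17]. The lower bound adapts the method of [13,18]. The main new steps are a code that serves several Rényi orders without loss (Lemma 3) and the network contraction estimates (Lemmas 5 and 6).

Section 2 describes the algorithm and Section 3 treats privacy. Section 4 lists the assumptions, and Section 5 proves the two bounds. Sections 6 and 7 give examples and conclusions.

## 2. Problem formulation

### 2.1. Some preliminaries

#### 2.1.1. Notations

The total mass of a measure $w$ is $|w|$, and $w|_S$ is its restriction to $S$. For a positive function $L$ on $[0,1]$ and $\rho\ge0$, let

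$$\langle L\rangle_\rho=\Big(\int_0^1L(x)^{1/(1+\rho)}dx\Big)^{1+\rho}.$$

This is nonincreasing in $\rho$.

For $0<\eta\le1$, the *soft maximum* of numbers $X_j\ge0$ is $[X]_\eta=(\sum_jX_j^\eta)^{1/\eta}$. The *share* of $X_j$ is $\theta_j=X_j^\eta/[X]_\eta^\eta$. Suppose $X_j'\le\varrho_jX_j$, where the positive numbers $\varrho_j$ are within a factor $e^H$ of each other. Hoeffding's lemma gives

$$[X']_\eta\le e^{\eta H^2/8}\,[X]_\eta\prod_j\varrho_j^{\theta_j}.\tag{4}$$

#### 2.1.2. Graph theory

The agents are the vertices of an undirected graph of diameter $D$. Each creates one message per iteration and relays those it has received. The *transcript* consists of all messages so far, and an eavesdropper sees all of it.

### 2.2. Algorithm design

Fix orthonormal coordinates in each $V_i$, and let $l$ be the excitation window in Assumption 1 below. Blocks of length $B$ start at the times $k_t=l+tB$.

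A *block code* is a sequence of stages. In a *stage*, each agent feeds a function of its reading (Step 1 below) into an $\ell$-step private code (Definition 1). Then $D$ iterations are spent on relaying. The functions and codes may depend on the messages of earlier stages.

**Algorithm 1.** In block $t=0,1,\dots$:

1. Agent $i$ computes
$$\arg\min_{v\in V_i}\sum_{j=k_t-l+1}^{k_t}\frac{(a^{k_t-j}y_{j,i}-x_{j,i}^\top v)^2}{1+\|x_{j,i}\|^2}$$
and rounds its coordinates to integers. The result is its *reading* $v_{t,i}$.
2. Agent 1 draws a guess $\hat v_t=(\hat v_{t,i})_i$ and a block code, from a distribution depending only on the transcript. They are relayed for $D$ iterations.
3. The agents run the block code.
4. During the next block, the published estimate is $\hat\xi_k=a^{k-k_t}(\sum_iP_i)^{-1}\sum_i\hat v_{t,i}$.

Before time $k_1$ the estimate is zero. The distributions in Step 2 are constructed in the proof of Theorem 3.

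## 3. Privacy analysis

**Definition 1.** A channel $L$ between standard Borel spaces is *$\varepsilon$-private* if $L(\cdot|x)\le e^\varepsilon L(\cdot|x')$ for all inputs $x,x'$. An *$\ell$-step $\varepsilon$-private code* applies $\ell$ such channels to one input, each chosen from the preceding outputs.

**Definition 2.** In a *private protocol*, each new message of agent $i$ is the output of an $\varepsilon_i$-private channel, run with fresh randomness. The channel is chosen from the past transcript, and its input is the whole record $(x_{j,i},y_{j,i})_{j\le k}$. The estimate $\hat\xi_k$ is a function of the transcript.

**Theorem 1.** *Algorithm 1 is a private protocol.*

**Proof.** Given the transcript, Step 2 and the relaying use no data. In Step 3 the record affects only the input of an $\varepsilon_i$-private channel. ∎

**Remark 1.** As in [1], the guarantee is per iteration and accumulates by composition. Here any two records of an agent are adjacent, so regressors and changes of any size are covered.

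The next lemma identifies (2) as the largest Gallager function of a private channel. In this section we write $E(\rho)=E(\varepsilon,\rho)$ and $s=1/(1+\rho)$.

**Lemma 1.** *For $\varepsilon>0$ and $\rho\ge0$,*

$$E(\rho)=\max_{0\le q\le1}\Big\{\ln\big(1+q(e^\varepsilon-1)\big)-\tfrac1s\ln\big(1+q(e^{\varepsilon s}-1)\big)\Big\},\tag{5}$$

*with a maximizer in $[\frac12-\frac\varepsilon6,\frac12]$. The function $E$ is nondecreasing and concave, and $E(\rho)\le\varepsilon^2(1-s)/8$. For every $\varepsilon$-private channel with densities $L(z|x)$ and every input law $\pi$,*

$$\int\Big(\int L(z|x)^s\pi(dx)\Big)^{1/s}dz\ge e^{-E(\rho)}.\tag{6}$$

**Proof.** The case $\rho=0$ is trivial. Otherwise let $g(x)=x/(e^x-1)$. Differentiation gives the maximizer
$$q=\frac{g(\varepsilon s)-g(\varepsilon)}{\varepsilon(1-s)},$$
and substitution gives (2). The partial fraction expansion of $\coth$ shows that $0\le g'(x)+\frac12\le x/6$, which locates $q$.

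Monotonicity follows from the power mean inequality. Since $\varphi$ is increasing and convex, the function $sE=\varphi(\varepsilon)-s\varphi(\varepsilon s)-(1-s)\varphi(\varepsilon(1-s))$ is concave in $s$. Its perspective $E$ is therefore concave in $\rho$. The upper bound holds because $x\mapsto\ln(1-q+qe^{\varepsilon x})$ has second derivative at most $\varepsilon^2/4$.

For (6), write $L(z|x)=\nu(z)(1+f(z,x)(e^\varepsilon-1))$, where $\nu$ is the essential infimum over $x$ and $0\le f\le1$. Concavity gives $L^s\ge\nu^s(1+f(e^{\varepsilon s}-1))$. Let $q$ be the mean of $f$ under the normalized measure $\nu\otimes\pi$. Then $\int\nu=(1+q(e^\varepsilon-1))^{-1}$, and Jensen's inequality and (5) give (6). ∎

In particular, $E(\rho)\le\varepsilon^2/12$ for $\rho\le2$.

We next use channels on $[0,1]\cup\{*\}$, where $*$ will signal a reading far from the current estimate. We write $L_*$ for $L(z|*)$ and $\langle L\rangle_\rho$ for $\langle L(z|\cdot)\rangle_\rho$. Such a channel or code is *finite* if it has finitely many outputs and is piecewise constant on $[0,1]$.

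**Lemma 2.** *Let $\varepsilon\le\ln3$.*

*(i) For $0\le\beta\le1$, binary randomized response satisfies*
$$\sum_zL(z|1)^\beta L(z|0)^{1-\beta}\le e^{-\frac49\varepsilon^2\beta(1-\beta)}.$$

*(ii) For $0\le b\le\frac14$, $\rho\ge0$ and $\delta>0$, some finite $\varepsilon$-private channel satisfies*
$$\sum_zL_*^b\langle L\rangle_\rho^{1-b}\le\exp\{-b\varepsilon^2/9-(1-b)E(\rho)+\delta\}.$$

**Proof.** (i) The sum equals $\cosh(\varepsilon(\beta-\frac12))/\cosh(\varepsilon/2)$. Integrate the inequality $\tanh u\ge\frac89u$, which holds on $[0,\varepsilon/2]$.

(ii) Take $q$ from Lemma 1 and put $f_1=(q-b)/(1-b)$ and $f_0=q/(1-b)$. Both lie in $[0,1]$, and $qf_1+(1-q)f_0=q$.

Under a reference law, draw $j\sim\mathrm{Bernoulli}(q)$ and a uniformly rotated arc $S$ of length $f_j$ on the circle $[0,1)$. Give the output $(j,S)$ a density proportional to $e^{\varepsilon j}$ under the input $*$, and to $e^{\varepsilon\mathbf 1\{x\in S\}}$ under the input $x$. Every normalizing constant equals $1+q(e^\varepsilon-1)$, so this channel is private. Set

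$$A(f)=\tfrac1s\ln\big(1+f(e^{\varepsilon s}-1)\big)-\varepsilon f,\qquad\psi(q)=\ln\big(1+q(e^\varepsilon-1)\big)-\varepsilon q.$$

The quantity to be bounded is $e^{-\psi(q)}\mathbb E\,e^{(1-b)A(f_j)}$.

The function $e^A$ is concave. Indeed, put $x=\varepsilon s$ and $u=(e^x-1)/(1+f(e^x-1))$. Then $A''+A'^2\le0$ is equivalent to $|1-x/u|\le\sqrt s$. Since $g(x)\le x/u\le g(x)+x$, the left side is at most $x/2+x^2/12\le s$.

Jensen's inequality and $E(\rho)=\psi(q)-A(q)$ now give the bound $\exp\{-b\psi(q)-(1-b)E(\rho)\}$.

It remains to show $\psi(q)\ge\varepsilon^2/9$. With $F(x)=qe^{\varepsilon x}/(1-q+qe^{\varepsilon x})$, Taylor's formula gives

$$\psi(q)=\frac{\varepsilon^2}8-\varepsilon^2\int_0^1(1-x)\big(F(x)-\tfrac12\big)^2dx.$$

As $\psi$ is concave, it suffices to check $q=\frac12$ and $q=\frac12-\frac\varepsilon6$. In both cases $\varepsilon/12\le F'\le\varepsilon/4$. Hence $|F-\frac12|$ is at most $\varepsilon x/4$ in the first case and $\varepsilon(2-x)/12$ in the second. Therefore $\psi(q)\ge\varepsilon^2/8-17\varepsilon^4/1728\ge\varepsilon^2/9$.

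To obtain a finite channel, approximate $b,q$ by rationals and restrict the rotations to the corresponding grid. ∎

The optimal $q$ depends on $\rho$, so a single channel need not be optimal for two orders. A long adaptive code removes this conflict.

**Lemma 3.** *Let $\varepsilon\le\ln3$ and $\delta>0$, and let $\mathcal R\subset[0,2]$ be finite. For every large $\ell$ there is a finite family of finite $\ell$-step $\varepsilon$-private codes with the following property. For any nonnegative weights $b\le\frac34$ and $(u_\rho)_{\rho\in\mathcal R}$ of total one, some member satisfies*

$$\sum_zL_*^b\prod_\rho\langle L\rangle_\rho^{u_\rho}\le e^{-\ell(e_0-\delta)},\qquad e_0=\min\Big\{\frac{\varepsilon^2}{12},\ \frac{b\varepsilon^2}9+\sum_\rho u_\rho E(\rho)\Big\}.$$

**Proof.** If $b\ge\frac14$, repeat randomized response between $*$ and $[0,1]$. So let $b<\frac14$.

Moving weight $\zeta$ between the factors changes their product by at most $e^{\varepsilon\zeta}$ per step. We may thus round all weights to multiples of $1/J$, with $J$ large, which leaves finitely many cases. Represent the weights $u_\rho$ by *particles* of weight $1/J$, with orders $\rho_1\le\rho_2\le\cdots$.

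*Step 1: a potential.* Let $L$ be the likelihood of the outputs so far. For an interval $I$ of particles, let $\rho_I$ be its mean order, and let $\pi_I$ be the density proportional to $L^{1/(1+\rho_I)}$. For each partition $\mathcal P$ of the particles into intervals, set

$$X_{\mathcal P}=L_*^b\prod_{I\in\mathcal P}\langle L\rangle_{\rho_I}^{|I|/J}\exp(-K3^{-\max I}).$$

The potential is $[X]_\eta$. Call $\mathcal P$ *active* if its share is at least $\zeta$. We choose $\zeta$ and $\eta$ small after $J$, and then $K>9A3^J$, where $A=(3+1/\eta)\ln(1/\zeta)$.

*Step 2: separation.* Let $I\in\mathcal P$ and $I'\in\mathcal P'$ belong to active partitions, with right ends $r$ and $r'\ge r+2$. We claim that

$$\int\min(\pi_I,\pi_{I'})<\zeta.\tag{7}$$

For a density $\mu$, let $\sigma_j(\mu)=J^{-1}\int\mu\,[\ln L-(1+\rho_j)\ln\mu]$. Then

$$\sum_{j\in I}\sigma_j(\mu)=\frac{|I|}J\Big(\ln\langle L\rangle_{\rho_I}-(1+\rho_I)\,\mathrm{KL}(\mu\|\pi_I)\Big).$$

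Attach a density to each interval of a partition. Score the result by the sum of the $\sigma_j$, minus the penalties $K3^{-\max I}$. The best score is $\ln\max_{\mathcal P}X_{\mathcal P}-b\ln L_*$.

Suppose (7) fails, and let $\mu$ be the normalized minimum. Its divergence from each of $\pi_I,\pi_{I'}$ is at most $\ln(1/\zeta)$. Attach $\mu$ to $I$ and $I'$, and the optimal densities to all other intervals. Both partitions then score within $A$ of the best.

Let $\mu^+$ be the density on the successor of $I$ in $\mathcal P$, and put $\chi_j=\sigma_j(\mu^+)-\sigma_j(\mu)$. Merging $I$ into its successor saves the penalty $K3^{-r}>A$, so $\chi_j<0$ for some $j\le r$. Moving particle $r+1$ into $I$ shows that

$$\chi_{r+1}\ge\tfrac23K3^{-r}-A>A.$$

Since $\chi_j$ is affine in $\rho_j$, we get $\chi_j\ge\chi_{r+1}$ for all $j>r$.

Now, in $\mathcal P'$, give $\mu^+$ to the part of $I'$ beyond $r$. If this part is all of $I'$, the score rises by more than $A$. Otherwise it rises by at least $2\chi_{r+1}-K3^{-r}>A$. Both are impossible, so (7) holds.

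*Step 3: the next channel.* When we apply (4), the factor belonging to $I$ receives the weight $(|I|/J)\sum_{\mathcal P\ni I}\theta_{\mathcal P}$. Transfer to $*$ the weight coming from inactive partitions. Do the same for the intervals whose right ends lie in the lightest residue class modulo $\lfloor\sqrt J\rfloor$. The total transferred is at most $2^J\zeta+1/\lfloor\sqrt J\rfloor$.

The deleted residues cut the remaining intervals into groups, according to their right ends. Assign each $x\in[0,1]$ to the group containing the largest $\pi_I(x)$. By (7), each $\pi_I$ has all but $J^2\zeta$ of its mass in the region of its group.

If no group has weight above $\frac34$, then some union of groups, possibly together with $*$, has weight in $[\frac14,\frac34]$. Randomized response for this union gives the exponent $\varepsilon^2/12$.

Otherwise one group has weight $u>\frac34$. Let $\bar I$ be the smallest interval containing its members. Then $|\bar I|/J\ge u$, and every member has $\rho_I\ge\rho_{\bar I}-3/\sqrt J$. Map each interval of constancy of $L$ in this group's region affinely onto $[0,1]$, and map everything else to $*$. Apply Lemma 2(ii) with parameters $1-u$ and $\rho_{\bar I}$. By concavity of $E$ and the bound $E\le\varepsilon^2/9$, the exponent is

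$$(1-u)\frac{\varepsilon^2}9+uE(\rho_{\bar I})\ge\frac{b\varepsilon^2}9+\frac1J\sum_jE(\rho_j).$$

The approximations in this step cost $O(J^{-1/2}+2^J\zeta+J^2\zeta+\eta)$ in the exponent. So the potential, summed over the next output, contracts by $e^{-e_0+\delta/2}$. It starts below $2^{J/\eta}$. By the partition into singletons, it always exceeds $e^{-K}$ times the product in the lemma. Taking $\ell$ large finishes the proof. ∎

## 4. Definitions and assumptions

### 4.1. Definitions

**Definition 3.** For a set $Z$ of agents, let $W_Z=\bigcap_{j\in Z}V_j^\perp$, with $W_\emptyset=\mathbb R^m$. Let $\mathcal Z=\{Z:W_Z\ne\{0\}\}$. For $Z\in\mathcal Z$, put $\rho_Z=p/\dim W_Z$ and $s_Z=1/(1+\rho_Z)$.

Any subspace $W$ lies in $W_Z$ for $Z=\{j:P_jW=\{0\}\}$. Since $E$ is nonnegative and nondecreasing, (3) becomes the finite minimum

$$\mathcal E=\min_{Z\in\mathcal Z}\sum_{i\notin Z}E(\varepsilon_i,\rho_Z).\tag{8}$$

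**Definition 4.** A rate $\alpha\in(0,1]$ is *attainable* if there is a constant $C$ such that, for every $R\ge1$, some private protocol satisfies

$$\|\hat\xi_k-\xi_k\|_{L_p}\le C(1+R\alpha^k),\qquad k\ge0,$$

for all data that obey the assumptions below and $\|\xi_0\|\le R$.

### 4.2. Assumptions

**Assumption 1** (Cooperative excitation). The subspaces $V_i$ span $\mathbb R^m$, and $x_{k,i}\in V_i$. For some $l\ge1$ and $\mu_0>0$, almost surely,

$$\sum_{j=k+1}^{k+l}\frac{x_{j,i}x_{j,i}^\top}{1+\|x_{j,i}\|^2}\succeq\mu_0P_i\qquad\text{for all }k,i.$$

**Assumption 2.** The graph is connected.

**Assumption 3.** The sequences $d_{k,i}$ and $\omega_k$ are bounded by a constant.

**Remark 2.** The designer knows $a$, $\gamma$, the subspaces and these constants, but not the law of the data. The data may depend arbitrarily on the past, including past messages and estimates. Assumptions 1 and 3 are stronger than the conditional excitation and moment conditions of [1].

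## 5. Stability analysis

We begin with the lower bound, which needs no restriction on the budgets.

**Theorem 2.** *Let $p\ge1$ and $\varepsilon_i>0$. Take any deterministic regressors $x_{k,i}\in V_i$ and zero disturbances. There is $c>0$ such that, for each $R>0$, some random $\xi_0$ with $\|\xi_0\|\le R$ forces every private protocol to have*

$$\|\hat\xi_k-\xi_k\|_{L_p}\ge\frac{cR\,\alpha_*^k}{1+k},\qquad k\ge0.$$

**Proof.** Let $Z$ attain (8), and write $\rho=\rho_Z$ and $s=s_Z$. Take $\xi_0=RX$, where $X$ has the uniform law $\pi$ on the unit ball of $W_Z$. The records of the agents in $Z$ do not depend on $X$.

Let $L(z|x)$ be the likelihood of the transcript through time $k$. Apply (6) to each message in turn, with input law proportional to $\pi$ times the $s$-th power of the preceding likelihood. This gives

$$\int\Big(\int L^sd\pi\Big)^{1/s}dz\ge e^{-(k+1)\mathcal E}.$$

Let $\hat X$ be the projection of $\hat\xi_k/(Ra^k)$ onto $W_Z$, and suppose $\mathbb E\|X-\hat X\|^p\le t$. By Hölder's inequality,

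$$\Big(\int L^sd\pi\Big)^{1/s}\le\int L\,\big(\|x-\hat X\|^p+t\big)\,d\pi\ \cdot\Big(\int\big(\|x-\hat X\|^p+t\big)^{-1/\rho}d\pi\Big)^\rho.$$

Since $p/\rho=\dim W_Z$, the last integral is $O(\ln(2+1/t))$, uniformly in $\hat X$. Hence $e^{-(k+1)\mathcal E}\le Ct\ln^\rho(2+1/t)$. This fails for $t=c'(1+k)^{-\rho}e^{-k\mathcal E}$ with $c'$ small. Take $p$-th roots and use $\rho\le p$. ∎

For the rest of this section, let Assumptions 1–3 hold, with $1\le p\le2$ and $\varepsilon_i\le\ln3$. Fix $\bar p\in(p,3]$. Constants $C$ depend only on the subspaces and on $p,\bar p$.

We measure tuples of readings in the maximum norm, with balls $\mathbb B(v,h)$. By Assumptions 1 and 3, each reading is within a constant $\Delta\ge1$ of $P_i\xi_{k_t}$, independently of $B$ and $R$. Thus $v_t=(v_{t,i})_i$ lies in the *tube* of radius $\Delta$ around $\{(P_i\xi)_i:\xi\in\mathbb R^m\}$. Linear algebra gives the following fact for $h\ge\Delta$.

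> **(G)** If two points of the tube differ by at most $h$ in every component $j\in Z$, their difference is within $Ch$ of $\{(P_i\xi)_i:\xi\in W_Z\}$.

Partition each $V_i$ by the grid of mesh $h$. A *cell* $c=(c_1,\dots,c_n)$ is a product of grid cubes, and $c_Z=(c_j)_{j\in Z}$. For a finitely supported measure $w$ on the tube and $Z\in\mathcal Z$, define

$$U_Z(w,h)=\sum_{c_Z}\Big(\sum_{c\text{ extending }c_Z}w(c)^{s_Z}\Big)^{1/s_Z},\qquad N(w,h)=\sum_{Z\in\mathcal Z}U_Z(w,h).$$

For $Z\notin\mathcal Z$, set $U_Z(w,h)=|w|$.

**Lemma 4.** *For meshes at least $\Delta$, the following hold.*

*(i) $U_Z$ and $N$ are monotone, concave, homogeneous of degree one, and at least $|w|$. Moreover, $N(\sum_{j\le J}w_j,h)\le J^2\sum_jN(w_j,h)$.*

*(ii) Suppose $w'$ arises by moving the mass at each $v$ to within $Ah'$ of $tv$, where the scalar $t$ satisfies $A^{-1}\le|t|h/h'\le A$. Then $N(w',h')\le C(A)N(w,h)$.*

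*(iii) $N(w,h/M)\le CM^pN(w,h)$ for integers $M\ge1$.*

*(iv) For $Z\in\mathcal Z$ and $i\notin Z$,*
$$\sum_{c_Z}\max_{c_i}\Big(\sum_{c\text{ extending }(c_Z,c_i)}w(c)^{s_Z}\Big)^{1/s_Z}\le CU_{Z\cup\{i\}}(w,h).$$

**Proof.** Part (i) lists standard properties of $\ell_s$ quasi-norms with $\frac13\le s\le1$.

For (ii), in each coordinate the relation between old and new grid intervals is a bipartite graph of bounded degree. It is therefore a union of boundedly many matchings. Transport along a product of matchings preserves $N$, so (i) applies.

For (iii), fix a fine value of $c_Z$. By (G), a coarse cell contains at most $CM^{\dim W_Z}$ fine cells that extend it and meet the tube. By Hölder's inequality, splitting into these costs at most $(CM^{\dim W_Z})^{\rho_Z}\le C^2M^p$. Now sum over the fine values of $c_Z$, using superadditivity.

For (iv), if $Z\cup\{i\}\in\mathcal Z$, use $s_{Z\cup\{i\}}\le s_Z$. Otherwise (G) bounds the number of nonzero terms in each inner sum. ∎

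The next lemma describes one stage. Fix a mesh $h$ and a ball $Q$. A grid cube of agent $i$ is *inner* if it meets the $i$-th projection of $Q$, and *outer* otherwise. A *test* is one of the following functionals of $w$, each with an associated set $Z\in\mathcal Z$:

- **(a)** $w(c\cap Q)^{1/4}w(c'\cap Q)^{3/4}$, where $Z=\{i:c_i=c_i'\}$.
- **(b)** $w(c\cap Q)^{x}\,U_Z(w|_S,h)^{1-x}$, where $S\subset Q$ and $x\in\{0,\frac14,\frac34\}$.
- **(c)** $w(Q)^{1/4}N(w|_S,h')^{3/4}$, where $h'$ is any mesh, and every point of $S$ has its $i$-th component in an outer cube for all $i\notin Z$.

A test (b) is *$\iota$-diffuse* if $U_{Z\cup\{i\}}(w|_S,h)\le\iota\, U_Z(w|_S,h)$ for all $i\notin Z$.

Given messages $z$, let $w_z$ be $w$ multiplied by their likelihood. Let $\nu(z)$ be the product of the smallest likelihoods of the codes used. In (b) with $Z=\emptyset$, we also allow $U_Z$ to be replaced by a scalar $G$ that is updated to $\nu(z)G$. Such a test counts as diffuse.

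**Lemma 5.** *For $\delta>0$ and every large $\ell$, there is $\iota>0$ with the following property. Let $X_t$ be finitely many tests with $X_t(w)>0$, those of kind (b) being $\iota$-diffuse. For any probability weights $\theta_t$, some stage satisfies*

$$\sum_z\prod_t\Big(\frac{X_t(w_z)}{X_t(w)}\Big)^{\theta_t}\le e^{-\ell(\mathcal E-\delta)}.$$

*Its codes come from a fixed finite family.*

**Proof.** We reveal the messages one agent at a time and multiply the resulting ratios. The code of agent $i$ will depend only on the form of the tests and on their weights, so the agents can transmit simultaneously. Messages revealed earlier change $\iota$ by a factor bounded in terms of $\ell$ and $n$.

Fix $i$. If $i\in Z_t$, concavity and homogeneity show that the ratios of $X_t$ sum to at most one over agent $i$'s outputs. Hölder's inequality therefore removes these tests. Normalize the remaining weights to $\theta'_t$. By (8), it suffices to obtain the exponent $\sum_t\theta_t'E(\varepsilon_i,\rho_{Z_t})$ for the remaining tests, up to $\delta/n$. This target is at most $\varepsilon_i^2/12$.

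Let the tests (c) have total weight $4\lambda$. Then $w(Q)$ carries the exponent $\lambda$, and the outer factors together carry $3\lambda$. Let $\beta_x$ be the total exponent of the factors $w(c\cap Q)$ with $c_i=x$. The two cells of a test (a) differ in component $i$, so $\beta_x\le\frac34-3\lambda$.

The ratio of a factor $U_Z$ has the form

$$\sum_{c_Z}\pi(c_Z)\Big(\sum_x\pi(x|c_Z)L(z|x)^{s_Z}\Big)^{1/s_Z}\tag{9}$$

for a probability law $\pi$. By Lemma 4(iv) and Jensen's inequality,

$$\sum_{c_Z}\pi(c_Z)\max_x\pi(x|c_Z)\to0\quad\text{uniformly as }\iota\to0.\tag{10}$$

*Case 1: some cube $x$ has $\beta:=\beta_x>(1-\lambda)/3$.* Repeat randomized response for the indicator of $x$, with $\ell$-step likelihoods $L_1,L_0$. By (10), the ratio (9) is $(1+o(1))L_0$. The ratio of $G$ is at most $L_0$.

Remove $w(Q)$ by Hölder's inequality. Lemma 2(i) then gives the exponent

$$\frac49\varepsilon_i^2\Big(\beta-\frac{\beta^2}{1-\lambda}\Big).$$

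The bracket is concave in $(\beta,\lambda)$. This point lies in the triangle with vertices $(\frac13,0)$, $(\frac34,0)$ and $(\frac9{32},\frac5{32})$, at which the bracket equals $\frac29$, $\frac3{16}$ and $\frac3{16}$. So the exponent is at least $\varepsilon_i^2/12$.

*Case 2: every $\beta_x\le(1-\lambda)/3$.* Give the outer cubes the input $*$, and give the inner cubes independent uniform labels in $[0,1]$. The variance of the inner sum in (9), relative to its squared mean, is at most $e^{2\ell\varepsilon_i}\max_x\pi(x|c_Z)$. By (10), the ratio (9) therefore equals $\langle L\rangle_{\rho_Z}$ up to a bounded relative error that tends to zero in mean. The ratio of $G$ is at most $\langle L\rangle_{\rho_\emptyset}$.

Let $\bar L$ be the ratio of $w(Q)$, so that $\mathbb E\bar L=\langle L\rangle_0$. Let $L_x$ be the likelihood at the label of $x$. Hölder's inequality and independence give

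$$\mathbb E\Big[\bar L^\lambda\prod_xL_x^{\beta_x}\Big]\le\langle L\rangle_0^\lambda\prod_x\Big(\mathbb EL_x^{\beta_x/(1-\lambda)}\Big)^{1-\lambda}\le\langle L\rangle_0^\lambda\,\langle L\rangle_2^{\sum_x\beta_x}.$$

Choose the code by Lemma 3, with $b=3\lambda$. The term $b\varepsilon_i^2/9=4\lambda\cdot\varepsilon_i^2/12$ pays for the tests (c). In every other test, all factors have order at least $\rho_{Z_t}$. So the target is met.

The bound thus holds on average over the labels, and we fix labels for which it holds. ∎

We now combine all scales. For a set $\mathcal H=\{h_0M^j:j\ge0\}$, define

$$r(w,h)=\min_vN\big(w|_{\mathbb B(v,h)^c},h\big),\qquad T(w,h)=h^{\bar p}\max\{|w|,r(w,h)\}^{1/4}\,r(w,h)^{3/4},$$

$$\Phi(w,\mathcal H)=\Big(\sum_{h\in\mathcal H}T(w,h)^\eta\Big)^{1/\eta}.$$

Thus $r$ measures the uncertainty outside the best ball of radius $h$. Only finitely many terms of $\Phi$ are nonzero, and $\Phi$ is monotone and homogeneous in $w$. Lemma 4 also gives

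$$T(w,h)\le h^{\bar p}N(w,h),\qquad N(w,h)\le C\big(|w|+r(w,h)\big).\tag{11}$$

**Lemma 6.** *There is $C_1\ge1$, depending only on the subspaces, such that the following holds. For $\delta>0$ there is $\eta>0$ and there are arbitrarily large $B$ such that, for all large integers $M$, all $h_0\ge M\Delta$ and all $w$, some block code of length $B-D$ satisfies*

$$\sum_z\Phi(w_z,C_1\mathcal H)\le e^{-B(\mathcal E-\delta)}\Phi(w,\mathcal H).$$

**Proof.** Assume $w\ne0$. The constants are chosen in the order $\ell,\eta,K,B,M$. Every likelihood of the block lies in $[\nu,\Lambda\nu]$, where $\Lambda=\exp(B\sum_i\varepsilon_i)$ and $\sum_z\nu(z)\le1$. Put $\kappa=1/(4\Lambda)$ and $\Phi=\Phi(w,\mathcal H)$.

*Step 1: the working scale.* Let $h$ be the largest scale in $\mathcal H$ with $r(w,h)>\kappa|w|$. If there is none, put $h=h_0/M$ and omit the working-scale terms below.

Write $Q_{h'}$ for a minimizing ball at scale $h'$, and put $Q=Q_{Mh}$. Every $Q_{h'}$ with $h'>h$ carries mass at least $(1-\kappa)|w|$, so it meets $Q$. Also $|w_z|\le2w_z(Q)$.

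For $h'>h$, let $S_{h',Z}$ consist of the points outside $Q_{h'}$ whose set of inner components, at mesh $h$, is exactly $Z$. By (G), the sets with $Z\notin\mathcal Z$ lie in the $C_1$-fold enlargement of $Q_{h'}$, if $C_1$ is large. Moreover, $r(w_z,C_1h')\le C\Lambda\nu\kappa|w|\le Cw_z(Q)$. Hence

$$T(w_z,C_1h')\le C\sum_{Z\in\mathcal Z}h'^{\bar p}\,w_z(Q)^{1/4}N(w_z|_{S_{h',Z}},h')^{3/4}.\tag{12}$$

We call the summands *coarse terms*. They are multiples of tests (c).

For finer scales in $\mathcal H$, (11) and Lemma 4(iii) give
$$T(w,hM^{-j})\le C\kappa^{-1}M^{-j(\bar p-p)}T(w,h).$$
Together they contribute $o(1)\nu(z)\Phi$ after the block, as $M\to\infty$. Similarly $N(w|_{Q^c},h)\le CM^pr(w,Mh)$, which gives

$$T(w_z,C_1h)\le C\,T(w_z|_Q,C_1h)+o(1)\nu(z)\Phi.\tag{13}$$

*Step 2: terms at the working scale.* All masses in this step are restricted to $Q$. We keep a list of cells of mesh $h$, initially those that meet $Q_h$. The unlisted mass is the *bulk* $w^\circ$.

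Call two cells *far* if their distance exceeds $C_2h$. Choose $C_2$ so that no two initial cells are far and, by (G), far cells agree on a set $Z\in\mathcal Z$. We take $C_1\ge C_2+2$.

We also keep a collection of *slots*, each with a value.

- Each listed cell has one slot, whose value is its mass.
- For each $Z\in\mathcal Z$ there are slots of *type* $Z$, with value $K^{|Z|}U_Z(w^\circ,h)$.
- There are slots of *floor type*, with a common value $G$, initially zero.

Each type starts with $2J$ slots. Every pair of distinct slots, with values $u\ge u'$, gives a term $h^{\bar p}u^{1/4}u'^{3/4}$. The exception is a pair of listed cells that are not far, which gives no term. Let $\Psi$ be the soft maximum of these terms and the coarse terms.

Before each stage we make two updates. Write $s=s_\emptyset$.

First, raise $G$ to $\max\{G,U_\emptyset(w^\circ,h)/K\}$. Comparison with the slots of type $\emptyset$ shows that $\Psi^\eta$ grows by a factor at most $1+CK^{-\eta/4}$.

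Second, list every bulk cell of mass above $\kappa_1G$, where $K^s\kappa_1^{1-s}=K^{-n}$. Each such cell takes over a slot of type $\emptyset$. No value increases, so $\Psi$ does not increase. Afterwards

$$|w^\circ|\le(KG)^s(\kappa_1G)^{1-s}=K^{-n}G.\tag{14}$$

At most $(K/\kappa_1)^s$ cells are listed per stage. We can therefore choose $J\ge2$ of order $B$ so that every type always has between $J$ and $2J$ slots.

*Step 3: contraction in one stage.* For $i\notin Z$, the *$i$-successor* of type $Z$ is type $Z\cup\{i\}$ if that set is in $\mathcal Z$, and the floor type otherwise. Call $Z$ *bad* if some successor has more than $\sqrt K$ times its value.

Replacing a slot of a bad type by a slot of that successor multiplies a term by at least $K^{1/8}$. The types have comparable numbers of slots. So the terms that contain a bad slot have total share at most $CK^{-\eta/8}$. If $Z$ is not bad, the definition of the values and (14) show that its tests are $K^{-1/2}$-diffuse.

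For $u\ge u'$ we have $u^{1/4}u'^{3/4}\le u^{3/4}u'^{1/4}$. So keeping the present order of each pair gives an upper bound after the stage. Each term without a bad slot is then a multiple of a test, or a weighted geometric mean of two tests (b) with $x=0$. For a term with a bad slot, replace its ratio by the ratio of $G$. This costs a total factor that tends to one as $K\to\infty$.

Apply (4) and Lemma 5, with $\eta$ small and then $K$ large. Including the two updates, $\Psi$ summed over the outputs contracts by $2e^{-\ell(\mathcal E-\delta/4)}$. For large $\ell$ this is at most $e^{-(\ell+D)(\mathcal E-\delta/2)}$.

*Step 4: the ends of the block.* Write $\mathrm{poly}(B)$ for polynomial bounds that do not depend on $M$ or $w$. Initially $N(w^\circ,h)\le r(w,h)$ and no listed cells are far, so $\Psi\le\mathrm{poly}(B)\Phi$.

At the end, take a heaviest listed cell, of mass $u$. Let $u'$ be the largest value among the types and the listed cells far from it. A ball of radius $C_1h$ contains that cell and all cells not far from it. By Lemma 4,

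$$T(w_z|_Q,C_1h)\le\mathrm{poly}(B)\,h^{\bar p}\max(u,u')^{1/4}u'^{3/4}\le\mathrm{poly}(B)\Psi.$$

The last inequality also holds when $u'>u$, because $u'$ is then the value of a type, which has at least two slots. Together with (12) and (13), this gives

$$\sum_z\Phi(w_z,C_1\mathcal H)\le\Big(\mathrm{poly}(B)\,e^{-(B-D)(\mathcal E-\delta/2)}+o(1)\Big)\Phi.$$

Choose $B$ large, and then $M$. ∎

It remains to include the drift and to remove the dependence on a prior $w$.

**Theorem 3.** *Let Assumptions 1–3 hold, with $1\le p\le2$ and $0<\varepsilon_i\le\ln3$. Every rate $\alpha\in(\alpha_*,1)$ is attainable by Algorithm 1, and no rate below $\alpha_*$ is attainable. In particular, bounded $L_p$ error can be guaranteed if $p\ln|a|<\mathcal E$, and cannot if $p\ln|a|>\mathcal E$.*

**Proof.** The negative claims follow from Theorem 2, letting $R\to\infty$ for the rate. For the positive claim, choose $\bar p>p$ and $\delta>0$ with $(|a|/\alpha)^{\bar p}e^{-\mathcal E+\delta}<1$. Put $\vartheta=\alpha^{\bar pB}$. Constants $C'$ may depend on $B$ and $M$, but not on $R$ or the horizon.

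*Step 1: drift.* The readings satisfy $\|v_0\|_\infty\le C'R$ and $\|v_{t+1}-a^Bv_t\|_\infty\le A$, for a constant $A=A(B)$. Put $\Gamma=2C_1|a|^B$ and take $M\ge\Gamma$. Use the scales

$$\mathcal H_t=\{\Gamma^tM^j:j\in\mathbb Z\}\cap[\max(M\Delta,A),\infty).$$

Let $w_z'$ be any transport of $w_z$ allowed by the drift. Lemma 4(ii) gives $T(w_z',\Gamma h)\le C|a|^{\bar pB}T(w_z,C_1h)$ for $h\in\mathcal H_t$.

At most one scale $h\in\mathcal H_{t+1}$ lies outside $\Gamma\mathcal H_t$. It is bounded by $C'$, and $Mh\in\Gamma\mathcal H_t$. By (11) and Lemma 4(iii), $T(w_z',h)\le C'|w_z|+CT(w_z',Mh)$.

Since $\eta$ does not depend on $B$, Lemma 6 with large $B$ yields

$$\sum_z\Phi(w_z',\mathcal H_{t+1})\le\frac\vartheta2\,\Phi(w,\mathcal H_t)+C'|w|.\tag{15}$$

*Step 2: the guess.* Let $\hat v$ be a coordinatewise median of $w$. A ball that carries more than half the mass contains $\hat v$. Hence $w\{\|v-\hat v\|_\infty>2h\}\le2r(w,h)$ at every scale. Summing over the scales gives

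$$\int\|v-\hat v\|_\infty^{\bar p}\,dw\le C'\big(|w|+\Phi(w,\mathcal H_t)\big).\tag{16}$$

If $w$ is supported on the possible initial readings, then $T(w,h)$ vanishes for $h>C'R$, and is otherwise at most $C'h^{\bar p-p}R^p|w|$. Thus $\Phi(w,\mathcal H_0)\le C'R^{\bar p}|w|$.

*Step 3: one protocol for all data.* Fix a horizon and consider the following game. Nature secretly picks a block $j$. In each block $t$, nature knows the whole past and picks an integer point $v_t$ of the tube, subject to the bounds in Step 1. The designer, who sees only the transcript, then announces a guess and a block code. The designer's loss is

$$\|v_j-\hat v_j\|_\infty^{\bar p}/g_j,\qquad g_j=1+R^{\bar p}\vartheta^j.$$

Each block has finitely many possible readings, integer medians and codes of the above form. So the game is finite.

Let $\pi(\sigma,j)$ be a mixed strategy of nature, where $\sigma$ is a rule for choosing the readings. We build a reply block by block. For a transcript $\tau$ of the first $t$ blocks, put

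$$w^\tau(v)=\sum_\sigma\sum_{j\ge t}\pi(\sigma,j)\frac{\vartheta^{j-t}}{g_j}\,\mathbb P_\sigma\{\tau,\ v_t=v\}.$$

Announce the median of $w^\tau$ and its code from Lemma 6. Then $w^{\tau z}$ is at most $\vartheta^{-1}$ times an allowed transport of $w^\tau_z$.

Let $F_t=\sum_\tau\Phi(w^\tau,\mathcal H_t)$ and $m_t=\sum_\tau|w^\tau|$. By (15) and Step 2,

$$F_{t+1}\le\tfrac12F_t+C'm_t,\qquad\sum_tm_t\le\frac1{1-\vartheta},\qquad F_0\le C'R^{\bar p}m_0\le C'.$$

Hence $\sum_tF_t\le C'$, and (16) bounds the expected loss by $C'$.

By the minimax theorem, one mixed strategy of the designer has loss at most $C'$ against every $(\sigma,j)$. The designer has perfect recall, so Kuhn's theorem [19] realizes this strategy by fresh random choices given the transcript. There are countably many transcripts, each with finitely many choices. A diagonal subsequence therefore gives a strategy that works for all horizons. This defines Step 2 of Algorithm 1.

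Any admissible data process, with or without feedback, induces a randomized strategy of nature. Consequently

$$\mathbb E\|v_t-\hat v_t\|_\infty^{\bar p}\le C'\big(1+R^{\bar p}\alpha^{\bar pBt}\big)\qquad\text{for all }t.$$

During block $t+1$ we have $\|\hat\xi_k-\xi_k\|\le C'(1+\|v_t-\hat v_t\|_\infty)$. Before time $k_1$ the error is at most $C'R$. Since $\bar p>p$, the rate $\alpha$ is attainable. ∎

**Remark 3.** For the parameter model $a=1$ of [1], we have $\alpha_*=e^{-\mathcal E/p}<1$. Under the hypotheses of Theorem 3, arbitrarily small budgets therefore allow stable tracking while protecting the regressors too. The optimal rate does not depend on the connected graph.

**Remark 4.** Some restriction on the budgets is necessary. Take $n=m=1$. On two inputs, any adaptive sequence of private channels is a post-processing of repeated randomized response [20]. Its error exponent is thus at most $\ln\cosh(\varepsilon/2)\sim\varepsilon/2$, whereas $E(\varepsilon,2)\sim2\varepsilon/3$ as $\varepsilon\to\infty$. We do not claim that $\ln3$ is the largest admissible value.

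## 6. Numerical examples

We evaluate (8) for $p=2$ and equal budgets, under Assumptions 1–3.

**Example 1.** In the observation pattern simulated in [1], groups of 17, 17 and 16 agents each see one coordinate of $\mathbb R^3$. By concavity of $E$,

$$\mathcal E=\min\{16E(\varepsilon,2),\ 33E(\varepsilon,1),\ 50E(\varepsilon,\tfrac23)\}=16E(\varepsilon,2).$$

For $\varepsilon=0.1$ this is about $0.01333$. The optimal rate for $a=1$ is about $0.9934$, and the critical value of $|a|$ is about $1.0067$.

**Example 2.** Let each of $n\ge m$ agents see a single direction, with any $m$ of the directions linearly independent. Then

$$\mathcal E=\min_{1\le d\le m}(n-m+d)\,E\Big(\varepsilon,\frac2d\Big)=\frac{\varepsilon^2}4\min_{1\le d\le m}\frac{n-m+d}{2+d}+O(\varepsilon^4).$$

Let $\varepsilon$ be small enough. If $n\le m+1$, the bottleneck is a line. If $n\ge m+3$, it is the whole space, and $\mathcal E=nE(\varepsilon,2/m)$. So with three redundant agents, the network has exactly the rate it would have if every agent saw the entire parameter.

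## 7. Concluding remarks

For $1\le p\le2$, budgets up to $\ln3$, bounded disturbances and pathwise excitation, the subspace minimum (3) determines both the stability threshold and the optimal forgetting rate of private cooperative tracking.

The construction is an existence proof, with large constants and no claim of computational efficiency. We have not settled the boundary case $p\ln|a|=\mathcal E$. Higher moments, larger budgets, unbounded disturbances and matrix dynamics are also left open.

## References

[1] S. Chen, D. Gan, S. Xie, J. Lü, Privacy-preserving distributed adaptive estimation for non-stationary regression data, Systems Control Lett. 203 (2025) 106147.

[2] S. Xie, L. Guo, Analysis of normalized least mean squares-based consensus adaptive filters under a general information condition, SIAM J. Control Optim. 56 (2018).

[3] J. Le Ny, G.J. Pappas, Differentially private filtering, IEEE Trans. Autom. Control 59 (2014).

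[4] J. Wang, J. Tan, J.-F. Zhang, Differentially private distributed parameter estimation, J. Syst. Sci. Complex. 36 (2023).

[5] Z. Chen, Y. Wang, Locally differentially private distributed online learning with guaranteed optimality, arXiv:2306.14094.

[6] M. Joseph, A. Roth, J. Ullman, B. Waggoner, Local differential privacy for evolving data, arXiv:1802.07128.

[7] D. Gan, S. Chen, Y. Wang, Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters, arXiv:2610.39229.

[8] P. Kairouz, S. Oh, P. Viswanath, Extremal mechanisms for local differential privacy, J. Mach. Learn. Res. 17 (2016).

[9] M. Ye, A. Barg, Optimal schemes for discrete distribution estimation under locally differential privacy, IEEE Trans. Inf. Theory 64 (2018).

[10] G.N. Nair, R.J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. 43 (2004).

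[11] A.S. Matveev, A.V. Savkin, Multirate stabilization of linear multiple sensor systems via limited capacity communication channels, SIAM J. Control Optim. 44 (2005).

[12] A. Sahai, S. Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I, IEEE Trans. Inf. Theory 52 (2006).

[13] A. Sahai, Why block length and delay behave differently if feedback is present, arXiv:cs/0610138.

[14] R.G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.

[15] A. Lalitha, A. Khina, T. Javidi, Causal posterior matching and its applications, arXiv:2012.03492.

[16] R.G. Gallager, A perspective on multiaccess channels, IEEE Trans. Inf. Theory 31 (1985).

[17] K.Sh. Zigangirov, Upper bounds for the error probability for channels with feedback, Probl. Inf. Transm. 6 (1970).

[18] E. Arıkan, An inequality on guessing and its application to sequential decoding, IEEE Trans. Inf. Theory 42 (1996).

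[19] H.W. Kuhn, Extensive games and the problem of information, in: Contributions to the Theory of Games II, Princeton University Press, 1953.

[20] P. Kairouz, S. Oh, P. Viswanath, The composition theorem for differential privacy, IEEE Trans. Inf. Theory 63 (2017).
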